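# Tucker and tree tensor varieties are locally isomorphic to their tangent cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Peng and Yuan parametrized the tangent cone of the set of tensors with bounded Tucker rank, and second-order tangent sets have been computed since. Both descriptions are infinitesimal. We prove that the tangent cone is an exact model of the variety. At every point, singular or not, an explicit birational change of coordinates maps a Zariski open neighborhood in the variety onto a Zariski open neighborhood in the tangent cone. One map serves all rank bounds, and it exists for every cross-free family of unfoldings, including the Tucker, tensor train and hierarchical formats. We deduce the Clarke cones, the exact set of apocalyptic points, and a formula for the quadratic growth constant at stationary points. The class of formats cannot be enlarged. If two unfoldings cross, then every closed semialgebraic set is an affine section of a tangent cone, and deciding tangency is NP-hard.

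## 1 Introduction

Low-rank tensor formats make high-dimensional problems tractable by bounding the ranks of selected unfolding matrices. Let $\mathbb E=\mathbb R^{n_1\times\cdots\times n_d}$, let $\alpha_1,\dots,\alpha_m$ be nonempty proper subsets of $[d]=\{1,\dots,d\}$, and let $\mathcal X_{(\alpha)}$ be the unfolding of $\mathcal X$ whose rows are indexed by the modes in $\alpha$. For a smooth function $f$ and positive integers $\mathbf r=(r_1,\dots,r_m)$, we study the feasible set of

$$\min_{\mathcal X} f(\mathcal X)\quad\text{s.t.}\quad \mathcal X\in\mathcal M_{\le\mathbf r}:=\{\mathcal X\in\mathbb E:\operatorname{rank}\mathcal X_{(\alpha_j)}\le r_j\ \text{for all } j\in[m]\}.\tag{1.1}$$

The choice $\alpha_k=\{k\}$ gives Tucker tensor varieties, $\alpha_k=[k]$ gives tensor train varieties, and the nodes of a dimension tree give hierarchical Tucker varieties. These sets are singular in general, and optimality conditions at rank-deficient points depend on their local geometry.

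**Related work and motivation.** For matrices, the tangent cone is described in [SU15, OMAU25] and the Clarke cones in [HLU19]. The Schur complement gives more: it identifies a matrix variety locally with its tangent cone. We recall this classical fact in section 2.1.

For tensors, the fixed-rank sets are smooth manifolds [UV13]. Kutschan [Kut18] obtained the tangent cone and a retraction for tensor train varieties, and indicated the extension to binary trees. For the Tucker format, Gao, Peng and Yuan [GPY23, Theorem 1] proved that the tangent cone at $\mathcal X=\mathcal G\times_{k=1}^d\mathbf U_k$ consists of the tensors

$$\mathcal V=\mathcal C\times_{k=1}^d[\mathbf U_k\ \mathbf U_{k,1}]+\sum_{k=1}^d\mathcal G\times_k\dot{\mathbf U}_k\times_{l\ne k}\mathbf U_l,\tag{1.2}$$

where $[\mathbf U_k\ \mathbf U_{k,1}]$ has $r_k$ orthonormal columns and $\dot{\mathbf U}_k$ is orthogonal to them. They deduced the *intersection rule*: the tangent cone of $\mathcal M_{\le\mathbf r}$ is the intersection of the tangent cones of the individual rank constraints. The normal cone was computed in [GPY25].

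The closest later work is by Yang, Gao and Yuan [YGY25, Proposition 2], who found the first- and second-order tangent sets of Tucker, tensor train and hierarchical Tucker varieties. On the algebraic side, the singular locus of Tucker varieties [GHL24] and the ideals of tree tensor varieties [HCSS26] are known.

Tangent sets approximate a variety but do not determine it near a point. It is therefore natural to ask for an exact description, as in the matrix case. The difficulty is that the Schur complement of one unfolding changes the ranks of the others. A second question is for which families $\alpha_1,\dots,\alpha_m$ results such as (1.2) can hold.

**Contributions.** Two sets $\alpha,\beta\subset[d]$ *cross* if $\alpha\cap\beta$, $\alpha\setminus\beta$, $\beta\setminus\alpha$ and $[d]\setminus(\alpha\cup\beta)$ are all nonempty. A format is *cross-free* if no two of its sets cross. All tree-based formats are cross-free.

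Our main result, Theorem 1, is a simultaneous Schur complement for every cross-free format. It is a birational map $\Theta$, tangent to the identity at $\mathcal X$, that restricts to a bijection of an explicit Zariski open set $\Omega\ni\mathcal X$ and satisfies

$$\Theta(\mathcal M_{\le\mathbf r}\cap\Omega)=\mathrm T_{\mathcal X}\mathcal M_{\le\mathbf r}\cap\Omega\qquad\text{whenever }\mathcal X\in\mathcal M_{\le\mathbf r}.$$

The parametrization (1.2) and the intersection rule are first-order consequences of this identity. To our knowledge, the identity is new already for the Tucker format. We also bound $\Theta-\mathrm{id}$ independently of the sizes and ranks.

As applications, we compute the Clarke cones and find all apocalyptic points (Theorem 2). This completes [GPY23, Proposition 5], which treats tensors that are deficient in every mode. We also determine the quadratic growth constant at every stationary point (Proposition 2).

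Finally, we prove a converse (Theorem 3 and Corollary 2). For any format with a crossing pair, there are points at which the local isomorphism and the intersection rule fail, and the tangent cones have arbitrary closed semialgebraic sections.

**Organization.** Section 2 fixes the notation. Section 3 constructs $\Theta$ and proves the main theorem, and section 4 applies it to (1.1). Section 5 treats crossing unfoldings. Section 6 concludes.

## 2 Low-rank matrix and tensor varieties

All norms are Frobenius norms. For a closed set $C\subseteq\mathbb E$ and $\mathcal X\in C$, the *tangent cone* $\mathrm T_{\mathcal X}C$ is the set of limits of $(\mathcal X_i-\mathcal X)/t_i$ with $\mathcal X_i\in C$ and $t_i\downarrow0$. Its polar is the *normal cone* $\mathrm N_{\mathcal X}C$. A *limiting normal* is a limit of tensors $\mathcal N_i\in\mathrm N_{\mathcal X_i}C$ with $\mathcal X_i\to\mathcal X$ in $C$. The closed convex hull of the limiting normals is the *Clarke normal cone*, and its polar is the *Clarke tangent cone* [RW98, Chapter 6].

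The point $\mathcal X$ is *stationary* if $-\nabla f(\mathcal X)\in\mathrm N_{\mathcal X}C$. It is *apocalyptic* [LKB23] if, for some smooth $f$ and some $\mathcal X_i\to\mathcal X$ in $C$, the projections of $-\nabla f(\mathcal X_i)$ onto $\mathrm T_{\mathcal X_i}C$ tend to zero although $\mathcal X$ is not stationary.

### 2.1 Matrix varieties and the Schur complement

Let $\mathbf X$ have rank $\underline r$, and let $\mathbf U,\mathbf W$ be orthonormal bases of its column and row spaces. Write a matrix $\mathbf Y$ in the bases $[\mathbf U\ \mathbf U^\perp]$ and $[\mathbf W\ \mathbf W^\perp]$, with blocks $\mathbf A,\mathbf B,\mathbf C,\mathbf D$. If the *pivot* $\mathbf A=\mathbf U^{\mathsf T}\mathbf Y\mathbf W$ is invertible, then

$$\begin{bmatrix}\mathbf I&0\\-\mathbf C\mathbf A^{-1}&\mathbf I\end{bmatrix}\begin{bmatrix}\mathbf A&\mathbf B\\\mathbf C&\mathbf D\end{bmatrix}=\begin{bmatrix}\mathbf A&\mathbf B\\0&\mathbf D-\mathbf C\mathbf A^{-1}\mathbf B\end{bmatrix}.\tag{2.1}$$

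Hence $\operatorname{rank}\mathbf Y=\underline r+\operatorname{rank}(\mathbf D-\mathbf C\mathbf A^{-1}\mathbf B)$. Replacing $\mathbf D$ by the Schur complement thus turns the constraint $\operatorname{rank}\mathbf Y\le r$ into $\operatorname{rank}\mathbf D\le r-\underline r$, which defines the tangent cone.

### 2.2 Tensor formats: definition and notation

We abbreviate $\mathcal Y_{[j]}:=\mathcal Y_{(\alpha_j)}$ and denote the inverse of this unfolding by $\operatorname{ten}_j$. The column space of a matrix $\mathbf Y$ is $\operatorname{span}\mathbf Y$, and $\alpha^c:=[d]\setminus\alpha$.

A linear operator on $\mathbb E$ *acts on* $\beta$ if it is the tensor product of an operator on $\bigotimes_{k\in\beta}\mathbb R^{n_k}$ with the identity. Such an operator multiplies $\mathcal Y_{(\alpha)}$ from the left if $\beta\subseteq\alpha$, and from the right if $\beta\cap\alpha=\emptyset$. Operators acting on disjoint sets commute.

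If $\beta\subseteq\alpha$, then $\mathcal Y_{(\beta)}$ is obtained, up to the order of its columns, by reshaping every column of $\mathcal Y_{(\alpha)}$ into a matrix and concatenating these matrices. Therefore

$$\operatorname{span}\mathcal Y_{(\alpha)}\subseteq\operatorname{span}\mathcal Y'_{(\alpha)}+\operatorname{span}\mathcal Y''_{(\alpha)}\ \Longrightarrow\ \operatorname{span}\mathcal Y_{(\beta)}\subseteq\operatorname{span}\mathcal Y'_{(\beta)}+\operatorname{span}\mathcal Y''_{(\beta)},\tag{2.2}$$

and the same implication holds with equalities.

Replacing $\alpha_j$ by $\alpha_j^c$ does not change $\mathcal M_{\le\mathbf r}$. In a cross-free format we may complement the sets that contain $d$ and then sort by cardinality. Thus we may assume that

$$i<j\ \Longrightarrow\ \alpha_i\subseteq\alpha_j\ \text{ or }\ \alpha_i\cap\alpha_j=\emptyset.\tag{2.3}$$

The Tucker and tensor train formats satisfy (2.3) as they stand.

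## 3 Geometry of cross-free tensor varieties

In sections 3 and 4 we assume (2.3). We first construct the change of coordinates, then prove the rank formula, and finally estimate the distance from the identity.

### 3.1 A simultaneous Schur complement

Fix $\mathcal X\in\mathbb E$ and put $\underline r_j:=\operatorname{rank}\mathcal X_{[j]}$. Let $\mathbf U_j,\mathbf W_j$ be orthonormal bases of the column and row spaces of $\mathcal X_{[j]}$. Define orthogonal projectors on $\mathbb E$ by

$$(\mathsf P_j\mathcal Y)_{[j]}=\mathbf U_j\mathbf U_j^{\mathsf T}\mathcal Y_{[j]},\qquad(\mathsf Q_j\mathcal Y)_{[j]}=\mathcal Y_{[j]}\mathbf W_j\mathbf W_j^{\mathsf T}.$$

They act on $\alpha_j$ and $\alpha_j^c$, respectively. With $\mathsf P^\perp:=\mathrm{id}-\mathsf P$, the four blocks in (2.1) are selected by

$$\mathsf A_j=\mathsf P_j\mathsf Q_j,\quad\mathsf B_j=\mathsf P_j\mathsf Q_j^\perp,\quad\mathsf C_j=\mathsf P_j^\perp\mathsf Q_j,\quad\mathsf D_j=\mathsf P_j^\perp\mathsf Q_j^\perp.$$

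For orthogonal projectors, $\mathsf P\preceq\mathsf P'$ means that the range of $\mathsf P$ lies in that of $\mathsf P'$. Part (i) below is the familiar nestedness of minimal subspaces [Hac12].

**Lemma 1.** *For all $i,j\in[m]$ the following hold.*

(i) *If $\alpha_i\subseteq\alpha_j$, then $\mathsf P_j\preceq\mathsf P_i$ and $\mathsf Q_i\preceq\mathsf Q_j$. If $\alpha_i\cap\alpha_j=\emptyset$, then $\mathsf Q_i\preceq\mathsf P_j$ and $\mathsf Q_j\preceq\mathsf P_i$.*

(ii) $\mathsf A_i\mathsf D_j=0$.

(iii) *If $\alpha_i\subseteq\alpha_j$, then $\mathsf C_i\preceq\mathsf C_j$. If $\alpha_i\cap\alpha_j=\emptyset$, then $\mathsf C_i\preceq\mathsf B_j$.*

*Proof.* (i) Let $\mathsf P_\beta$ act on $\beta$ as the orthogonal projector onto $\operatorname{span}\mathcal X_{(\beta)}$, so that $\mathsf P_j=\mathsf P_{\alpha_j}$ and $\mathsf Q_j=\mathsf P_{\alpha_j^c}$. If $\beta\subseteq\gamma$, then $\mathsf P_\beta$ acts on $\gamma$ and fixes $\mathcal X$. It therefore fixes each column of $\mathcal X_{(\gamma)}$, which gives $\mathsf P_\gamma\preceq\mathsf P_\beta$. All four claims are instances of this.

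(ii) By (i), we have $\mathsf A_i\preceq\mathsf Q_i\preceq\mathsf Q_j$ if $\alpha_i\subseteq\alpha_j$. We have $\mathsf A_i\preceq\mathsf P_i\preceq\mathsf P_j$ if $\alpha_j\subseteq\alpha_i$, and $\mathsf A_i\preceq\mathsf Q_i\preceq\mathsf P_j$ if the sets are disjoint. Both $\mathsf P_j$ and $\mathsf Q_j$ annihilate $\mathsf D_j$.

(iii) In the first case, $\mathsf P_i^\perp\preceq\mathsf P_j^\perp$ and $\mathsf Q_i\preceq\mathsf Q_j$. In the second, $\mathsf P_i^\perp\preceq\mathsf Q_j^\perp$ and $\mathsf Q_i\preceq\mathsf P_j$. ∎

Let $\Pi_j$ be the orthogonal projector onto the sum of the ranges of $\mathsf C_1,\dots,\mathsf C_j$, with $\Pi_0=0$. By (2.3) and Lemma 1(iii), there are orthogonal projectors $\Pi_j'\preceq\mathsf C_j$ and $\Pi_j''\preceq\mathsf B_j$ such that

$$\Pi_{j-1}=\Pi_j'+\Pi_j'',\qquad\Pi_j=\mathsf C_j+\Pi_j''.\tag{3.1}$$

Hence

$$\hat{\mathsf C}_j:=\mathsf C_j\Pi_{j-1}^\perp=\Pi_j-\Pi_{j-1}\preceq\mathsf C_j,\qquad\hat{\mathsf B}_j:=\mathsf B_j\Pi_{j-1}^\perp\preceq\mathsf B_j$$

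are orthogonal projectors, and $\hat{\mathsf C}_1,\dots,\hat{\mathsf C}_m$ have mutually orthogonal ranges. On the Zariski open set

$$\Omega:=\{\mathcal Y\in\mathbb E:\det(\mathbf U_j^{\mathsf T}\mathcal Y_{[j]}\mathbf W_j)\ne0\ \text{for all }j\in[m]\},$$

which contains $\mathcal X$, we define

$$h_j(\mathcal Y):=\operatorname{ten}_j\!\Big((\hat{\mathsf C}_j\mathcal Y)_{[j]}\,\mathbf W_j(\mathbf U_j^{\mathsf T}\mathcal Y_{[j]}\mathbf W_j)^{-1}\mathbf U_j^{\mathsf T}\,(\hat{\mathsf B}_j\mathcal Y)_{[j]}\Big),\tag{3.2}$$

$$\theta_j:=\mathrm{id}-h_j,\qquad\Theta:=\theta_m\circ\cdots\circ\theta_1.$$

For $\mathcal X=0$ this means $\Omega=\mathbb E$ and $\Theta=\mathrm{id}$. In words, $\theta_j$ forms the Schur complement of the $j$-th unfolding while treating the lower left blocks of all earlier unfoldings as zero. The construction does not involve $\mathbf r$.

### 3.2 Isomorphism with the tangent cone

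**Theorem 1.** *For every cross-free format and every $\mathcal X\in\mathbb E$, the map $\Theta$ is a bijection of $\Omega$ onto itself. Both $\Theta$ and $\Theta^{-1}$ are rational without poles on $\Omega$, and $\Theta(\mathcal X)=\mathcal X$, $\mathrm D\Theta(\mathcal X)=\mathrm{id}$. Moreover,*

$$\operatorname{rank}\mathcal Y_{[i]}=\underline r_i+\operatorname{rank}\big(\mathsf D_i\Theta(\mathcal Y)\big)_{[i]}\qquad\text{for all }\mathcal Y\in\Omega\text{ and }i\in[m].\tag{3.3}$$

*Proof.* The tensor $h_j(\mathcal Y)$ lies in the range of $\mathsf D_j$. Adding an element of this range to $\mathcal Y$ changes neither $\hat{\mathsf C}_j\mathcal Y$ nor $\hat{\mathsf B}_j\mathcal Y$, and by Lemma 1(ii) it changes none of the $m$ pivots. So $\theta_j$ is a bijection of $\Omega$ with inverse $\mathrm{id}+h_j$, and the only denominators in $\Theta^{\pm1}$ are products of pivot determinants. Since $\hat{\mathsf C}_j\mathcal X=\hat{\mathsf B}_j\mathcal X=0$, we have $h_j(\mathcal X+\mathcal V)=O(\|\mathcal V\|^2)$. It remains to prove (3.3).

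*Step 1: interpreting $\Theta$ as Gaussian elimination.* Put $\mathcal Z^{(0)}=\mathcal Y^{(0)}=\mathcal Y$ and

$$\mathcal Z^{(j)}:=\theta_j(\mathcal Z^{(j-1)}),\qquad\mathcal Y^{(j)}:=\Pi_j^\perp\mathcal Z^{(j)},\qquad\mathcal S^{(j)}:=\hat{\mathsf C}_j\mathcal Z^{(j-1)}.$$

By (3.1), $\Pi_j\mathsf D_j=0$. It follows that

$$\mathcal Y^{(j)}=\mathcal Y^{(j-1)}-\mathcal S^{(j)}-h_j(\mathcal Z^{(j-1)}).\tag{3.4}$$

By induction, $\mathcal Z^{(j)}=\mathcal Y^{(j)}+\sum_{l\le j}\mathcal S^{(l)}$. The summands lie in the mutually orthogonal ranges of $\Pi_j^\perp,\hat{\mathsf C}_1,\dots,\hat{\mathsf C}_j$. Together with the definition of $\mathcal S^{(l)}$, this gives

$$\mathcal S^{(l)}=\hat{\mathsf C}_l\mathcal Z^{(j)}\qquad\text{for all }j\ge l-1.\tag{3.5}$$

Next, (3.1) and the definitions give

$$\mathsf A_j\mathcal Y^{(j-1)}=\mathsf A_j\mathcal Z^{(j-1)},\qquad\mathsf B_j\mathcal Y^{(j-1)}=\hat{\mathsf B}_j\mathcal Z^{(j-1)},\qquad\mathsf C_j\mathcal Y^{(j-1)}=\mathcal S^{(j)}.$$

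In the bases $[\mathbf U_j\ \mathbf U_j^\perp]$ and $[\mathbf W_j\ \mathbf W_j^\perp]$, equation (3.4) therefore reads

$$\mathcal Y^{(j-1)}_{[j]}=\begin{bmatrix}\mathbf A&\mathbf B\\\mathbf C&\mathbf D\end{bmatrix},\quad\mathcal S^{(j)}_{[j]}=\begin{bmatrix}0&0\\\mathbf C&0\end{bmatrix},\quad\mathcal Y^{(j)}_{[j]}=\begin{bmatrix}\mathbf A&\mathbf B\\0&\mathbf D-\mathbf C\mathbf A^{-1}\mathbf B\end{bmatrix},\tag{3.6}$$

with $\mathbf A$ invertible. By (2.1), $\mathcal Y^{(j)}=\mathsf G_j\mathcal Y^{(j-1)}$ for an invertible operator $\mathsf G_j$ acting on $\alpha_j$.

Now fix $i$, and write $\operatorname{col}(\mathcal T):=\operatorname{span}(\mathsf P_i^\perp\mathcal T)_{[i]}$ for $\mathcal T\in\mathbb E$. By (2.3), each of $\mathsf G_1,\dots,\mathsf G_i$ multiplies the $i$-th unfolding by an invertible matrix from one side. Using (3.6) for $j=i$, we obtain

$$\operatorname{rank}\mathcal Y_{[i]}=\operatorname{rank}\mathcal Y^{(i)}_{[i]}=\underline r_i+\dim\operatorname{col}(\mathcal Y^{(i)}).\tag{3.7}$$

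*Step 2: tracking the later eliminations.* We claim that

$$\operatorname{col}(\mathcal Y^{(j-1)})=\operatorname{col}(\mathcal Y^{(j)})+\operatorname{col}(\mathcal S^{(j)})\qquad\text{for }j>i.\tag{3.8}$$

Suppose that $\alpha_i\cap\alpha_j=\emptyset$. Then $\mathsf G_j$ multiplies the $i$-th unfolding from the right, so $\operatorname{col}(\mathcal Y^{(j-1)})=\operatorname{col}(\mathcal Y^{(j)})$. Moreover, $\hat{\mathsf C}_j\preceq\mathsf Q_j\preceq\mathsf P_i$ gives $\mathsf P_i^\perp\hat{\mathsf C}_j=0$, so $\operatorname{col}(\mathcal S^{(j)})=\{0\}$.

Suppose that $\alpha_i\subseteq\alpha_j$. Since $\operatorname{span}[\mathbf C\ \mathbf D]=\operatorname{span}(\mathbf D-\mathbf C\mathbf A^{-1}\mathbf B)+\operatorname{span}\mathbf C$, the second block rows in (3.6) show that

$$\operatorname{span}(\mathsf P_j^\perp\mathcal Y^{(j-1)})_{[j]}=\operatorname{span}(\mathsf P_j^\perp\mathcal Y^{(j)})_{[j]}+\operatorname{span}(\mathsf P_j^\perp\mathcal S^{(j)})_{[j]}.$$

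The operator $\mathsf P_i^\perp$ multiplies these matrices from the left, and $\mathsf P_i^\perp\mathsf P_j^\perp=\mathsf P_i^\perp$. So the same equality holds with $\mathsf P_i^\perp$ in place of $\mathsf P_j^\perp$, and (2.2) yields (3.8).

Let $j_1<\dots<j_p$ be the indices $j>i$ with $\alpha_i\subseteq\alpha_j$. Iterating (3.8), we get

$$\operatorname{col}(\mathcal Y^{(i)})=\operatorname{col}(\mathcal Y^{(m)})+\sum_{l=1}^p\operatorname{col}(\mathcal S^{(j_l)}).\tag{3.9}$$

*Step 3: assembling the pieces.* Put $j_0=i$ and $j_{p+1}=m+1$. The sets $\alpha_{j_0},\dots,\alpha_{j_p}$ all contain $\alpha_i$, so they are increasing by (2.3). Hence $\mathsf Q_{j_0}\preceq\dots\preceq\mathsf Q_{j_p}$, and all these projectors act on $\alpha_i^c$. We have

$$\mathsf P_i^\perp\Pi_j=\mathsf P_i^\perp\mathsf Q_{j_l}\qquad\text{for }j_l\le j<j_{l+1},\quad 0\le l\le p.\tag{3.10}$$

For $j=j_l$ this follows from (3.1), because $\Pi_j''\preceq\mathsf P_j\preceq\mathsf P_i$ and $\mathsf P_i^\perp\mathsf C_j=\mathsf P_i^\perp\mathsf Q_j$. For the remaining $j$, the set $\alpha_j$ is disjoint from $\alpha_i$, and Step 2 showed that $\mathsf P_i^\perp(\Pi_j-\Pi_{j-1})=0$.

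Let $\mathcal Z=\mathcal Z^{(m)}=\Theta(\mathcal Y)$. From (3.5) and (3.10),

$$\mathsf P_i^\perp\mathcal S^{(j_l)}=(\mathsf Q_{j_l}-\mathsf Q_{j_{l-1}})\mathsf P_i^\perp\mathcal Z\quad(1\le l\le p),\qquad\mathsf P_i^\perp\mathcal Y^{(m)}=\mathsf Q_{j_p}^\perp\mathsf P_i^\perp\mathcal Z.$$

The $p+1$ projectors $\mathsf Q_{j_l}-\mathsf Q_{j_{l-1}}$ and $\mathsf Q_{j_p}^\perp$ have mutually orthogonal ranges, sum to $\mathsf Q_i^\perp$, and multiply the $i$-th unfolding from the right. For any matrix $\mathbf M$ and orthogonal projectors $\mathbf R_l$ with mutually orthogonal ranges,

$$\operatorname{span}\Big(\mathbf M\sum_l\mathbf R_l\Big)=\sum_l\operatorname{span}(\mathbf M\mathbf R_l).$$

Thus the right-hand side of (3.9) equals $\operatorname{span}(\mathsf D_i\mathcal Z)_{[i]}$. Together with (3.7), this proves (3.3). ∎

Let $\mathcal M_{\underline{\mathbf r}}$ be the set of tensors whose $m$ ranks equal those of $\mathcal X$, and let $L:=\bigcap_j\ker\mathsf D_j$.

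**Corollary 1.** *If $\mathcal X\in\mathcal M_{\le\mathbf r}$, then*

$$\mathrm T_{\mathcal X}\mathcal M_{\le\mathbf r}=K:=\{\mathcal V\in\mathbb E:\operatorname{rank}(\mathsf D_j\mathcal V)_{[j]}\le r_j-\underline r_j\ \text{for all }j\},$$

*the intersection rule holds, and*

$$\Theta(\mathcal M_{\le\mathbf r}\cap\Omega)=K\cap\Omega,\qquad\Theta(\mathcal M_{\underline{\mathbf r}}\cap\Omega)=L\cap\Omega.$$

*Proof.* The last two identities follow from (3.3), since $\Theta$ is a bijection of $\Omega$. The closed cone $K$ is invariant under translation by $L$, and $\mathcal X\in L$, so $\mathrm T_{\mathcal X}K=K$. As $\mathrm D\Theta(\mathcal X)=\mathrm{id}$, the tangent cone of $\mathcal M_{\le\mathbf r}$ is $K$ too. The case $m=1$ identifies the $j$-th condition in $K$ with the tangent cone of the $j$-th constraint. ∎

Consequently, $\Phi(\mathcal V):=\Theta^{-1}(\mathcal X+\mathcal V)$ is an analytic retraction that maps a neighborhood of $0$ in the tangent cone *bijectively* onto a neighborhood of $\mathcal X$ in the variety. Also, $\mathcal M_{\underline{\mathbf r}}$ is a manifold with tangent space $L$ at $\mathcal X$.

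**Connection to Tucker tensor varieties.** Let $\alpha_k=\{k\}$ and $r_k\le n_k$. Then $\hat{\mathsf C}_k=\mathsf C_k$. For $l\ne k$ we have $\mathsf Q_k\mathsf G_l=\mathsf Q_k$, because $\mathsf Q_k\preceq\mathsf P_l$ and $\mathsf P_l\mathsf G_l=\mathsf P_l$. Hence $\mathsf C_k\Theta(\mathcal Y)=\mathcal S^{(k)}=\mathsf C_k\mathcal Y$. Put

$$\mathbf R_k(\mathcal Y):=(\mathbf I-\mathbf U_k\mathbf U_k^{\mathsf T})\,\mathcal Y_{[k]}\mathbf W_k(\mathbf U_k^{\mathsf T}\mathcal Y_{[k]}\mathbf W_k)^{-1}\mathbf U_k^{\mathsf T}.$$

These matrices square to zero and are unchanged by $\Theta$. Step 1 of the proof now gives the closed forms

$$\Theta(\mathcal Y)=\mathcal Y\times_{k=1}^d(\mathbf I-\mathbf R_k(\mathcal Y))+\sum_k\mathsf C_k\mathcal Y,\qquad\Theta^{-1}(\mathcal Z)=\Big(\mathcal Z-\sum_k\mathsf C_k\mathcal Z\Big)\times_{k=1}^d(\mathbf I+\mathbf R_k(\mathcal Z)).$$

To recover (1.2), note that $\mathcal V_0:=\mathcal V-\sum_k\mathsf C_k\mathcal V$ satisfies $\mathsf P_k^\perp\mathcal V_0=\mathsf D_k\mathcal V$. So $\mathcal V\in K$ if and only if $\mathcal V_0\in\bigotimes_k\operatorname{span}[\mathbf U_k\ \mathbf U_{k,1}]$ for some $\mathbf U_{k,1}$ with $r_k-\underline r_k$ columns. Each $\mathsf C_k\mathcal V$ has the form $\mathcal G\times_k\dot{\mathbf U}_k\times_{l\ne k}\mathbf U_l$, and the part of $\dot{\mathbf U}_k$ in $\operatorname{span}\mathbf U_{k,1}$ can be moved into the core.

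**Remark 1.** For $\mathcal X=\mathbf e_1\circ\cdots\circ\mathbf e_1$ and $\mathcal Y(1,\dots,1)=1$, the Tucker map $\Theta$ is the passage from moments to means and central moments. That substitution and its cumulant variants are used in algebraic statistics to simplify tensor varieties [ZS12, MOZ15]. Theorem 1 allows base points of arbitrary rank.

### 3.3 A dimension-free bound

For $\mathcal X\ne0$, let $\sigma$ be the smallest nonzero singular value among $\mathcal X_{[1]},\dots,\mathcal X_{[m]}$.

**Proposition 1.** *The set $\Omega$ contains the open ball of radius $\sigma$ around $\mathcal X$. If $\|\mathcal Y-\mathcal X\|\le\sigma/(5\sqrt m)$, then*

$$\|\Theta^{\pm1}(\mathcal Y)-\mathcal Y\|\le\frac{5\sqrt m}{\sigma}\,\|\mathcal Y-\mathcal X\|^2.$$

*Proof.* See Appendix A. ∎

No map can satisfy (3.3) on a larger ball. Indeed, removing the singular value $\sigma$ gives a tensor at distance $\sigma$ for which some rank is smaller than $\underline r_j$.

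## 4 Clarke cones and optimality conditions

The next results involve all points near $\mathcal X$. This is where the exact model is used.

### 4.1 Clarke cones and apocalyptic points

We call the constraints in (1.1) *irredundant* if deleting any one of them enlarges $\mathcal M_{\le\mathbf r}$. This can always be arranged by deleting constraints one at a time. For the Tucker format it holds if $r_k<\min\{n_k,\prod_{l\ne k}r_l\}$ for all $k$.

**Lemma 2.** *Let the constraints be irredundant, let $\mathcal X\in\mathcal M_{\le\mathbf r}$, and let $j\in[m]$. There are subspaces $\hat U\supseteq\operatorname{span}\mathbf U_j$ and $\hat W\supseteq\operatorname{span}\mathbf W_j$ of dimension greater than $r_j$ such that every tensor in $\operatorname{ten}_j(\hat U\otimes\hat W)$ satisfies all constraints other than the $j$-th.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *Let the constraints be irredundant and $\mathcal X\in\mathcal M_{\le\mathbf r}$. The Clarke tangent cone of $\mathcal M_{\le\mathbf r}$ at $\mathcal X$ is $L=\mathrm T_{\mathcal X}\mathcal M_{\underline{\mathbf r}}$, and the Clarke normal cone is $L^\perp=\sum_j\operatorname{range}\mathsf D_j$. The point $\mathcal X$ is apocalyptic if and only if $\underline{\mathbf r}\ne\mathbf r$.*

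*Proof.* Let $\mathcal N_i\to\mathcal N$, where $\mathcal N_i$ is normal to $\mathcal M_{\le\mathbf r}$ at $\mathcal X_i\in\Omega$ and $\mathcal X_i\to\mathcal X$. Let $\mathcal V\in L$. By Corollary 1, the curve $t\mapsto\Theta^{-1}(\Theta(\mathcal X_i)+t\mathcal V)$ is feasible for small $|t|$. Thus $\langle\mathcal N_i,\mathrm D\Theta(\mathcal X_i)^{-1}\mathcal V\rangle=0$, and $\langle\mathcal N,\mathcal V\rangle=0$ in the limit. So all limiting normals lie in $L^\perp$.

Conversely, fix $j$ and vectors $\mathbf u\perp\operatorname{span}\mathbf U_j$, $\mathbf w\perp\operatorname{span}\mathbf W_j$. By Lemma 2 there are subspaces $\tilde U,\tilde W$ of dimension $r_j$ with

$$\operatorname{span}\mathbf U_j\subseteq\tilde U\subseteq\hat U\cap\mathbf u^\perp,\qquad\operatorname{span}\mathbf W_j\subseteq\tilde W\subseteq\hat W\cap\mathbf w^\perp.$$

The linear space $\operatorname{ten}_j(\tilde U\otimes\tilde W)$ is feasible and contains $\mathcal X$. Its elements whose $j$-th unfolding has rank exactly $r_j$ are dense in it. At each of them, $\operatorname{ten}_j(\mathbf u\mathbf w^{\mathsf T})$ is normal to the $j$-th constraint set, and hence to its subset $\mathcal M_{\le\mathbf r}$. So $\operatorname{ten}_j(\mathbf u\mathbf w^{\mathsf T})$ is a limiting normal at $\mathcal X$. These tensors form a symmetric cone that spans $L^\perp$, which proves the formulas for both Clarke cones.

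Suppose that $\underline r_j<r_j$. Choose nonzero $\mathbf u\in\hat U$ and $\mathbf w\in\hat W$ as above, and put $\mathcal N=\operatorname{ten}_j(\mathbf u\mathbf w^{\mathsf T})$. The line $\mathcal X+\mathbb R\mathcal N$ is feasible, so $\mathcal X$ is not stationary for $f=-\langle\mathcal N,\cdot\rangle$. By the previous paragraph, $\mathcal X$ is a limit of stationary points of $f$. Hence it is apocalyptic.

If $\underline{\mathbf r}=\mathbf r$, then $\mathcal M_{\le\mathbf r}$ is a manifold near $\mathcal X$. The projected gradient is continuous there, so $\mathcal X$ is not apocalyptic. ∎

### 4.2 Second-order conditions

Expanding $\theta_j^{-1}=\mathrm{id}+h_j$ at $\mathcal X$ gives $\Phi(\mathcal V)=\mathcal X+\mathcal V+q(\mathcal V)+O(\|\mathcal V\|^3)$, where

$$q(\mathcal V):=\sum_{j=1}^m\operatorname{ten}_j\big((\hat{\mathsf C}_j\mathcal V)_{[j]}\,\mathcal X_{[j]}^\dagger\,(\hat{\mathsf B}_j\mathcal V)_{[j]}\big).$$

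Second-order conditions based on tangent sets appear in [YGY25]. Since $\Phi$ reaches every nearby feasible point, a single quadratic form determines the growth of $f$, even at singular points.

**Proposition 2.** *Let $f$ be of class $C^2$ and let $\mathcal X$ be stationary for (1.1). Put $\mathrm H(\mathcal V):=\langle\nabla^2f(\mathcal X)[\mathcal V],\mathcal V\rangle+2\langle\nabla f(\mathcal X),q(\mathcal V)\rangle$. Then*

$$\liminf_{\mathcal Y\to\mathcal X,\ \mathcal Y\in\mathcal M_{\le\mathbf r}\setminus\{\mathcal X\}}\frac{f(\mathcal Y)-f(\mathcal X)}{\|\mathcal Y-\mathcal X\|^2}=\frac12\min_{\mathcal V\in K,\ \|\mathcal V\|=1}\mathrm H(\mathcal V).$$

*Proof.* As $K=-K$, stationarity means that $\nabla f(\mathcal X)\perp K$. Thus $f(\Phi(\mathcal V))-f(\mathcal X)=\frac12\mathrm H(\mathcal V)+o(\|\mathcal V\|^2)$ on $K$. The feasible points near $\mathcal X$ are exactly the $\Phi(\mathcal V)$ with $\mathcal V\in K$ near $0$, and $\|\Phi(\mathcal V)-\mathcal X\|/\|\mathcal V\|\to1$. ∎

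## 5 Tangent cones for crossing unfoldings

We now drop (2.3) and fix a format in which $\alpha_1$ and $\alpha_2$ cross. An *instance* consists of sizes $n_1,\dots,n_d$, bounds $\mathbf r$ and a point $\mathcal X\in\mathcal M_{\le\mathbf r}$.

### 5.1 Encoding quadratic equations

We use the standard lifting of quadratic equations to linear equations on rank-one matrices. One unfolding will impose the rank condition, and the other will impose the linear equations.

**Lemma 3.** *For every polynomial map $g:\mathbb R^n\to\mathbb R^p$ of degree at most two, there are an instance and an injective affine map $b\mapsto\mathcal V(b)$ from $\mathbb R^p$ to $\mathbb E$ with the following properties.*

(i) *Every $\mathcal V(b)$ is tangent at $\mathcal X$ to each individual rank constraint.*

(ii) *For every $b$ there are $c,\delta>0$ such that, whenever $t,\varepsilon\in(0,\delta]$ and $\operatorname{dist}(\mathcal X+t\mathcal V(b),\mathcal M_{\le\mathbf r})\le t\varepsilon$, some $z\in\mathbb R^n$ satisfies*

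$$\|g(z)-b\|\le c\varepsilon,\qquad\|z\|^2\le c(1+\varepsilon/t).$$

(iii) *$\mathcal V(b)\in\mathrm T_{\mathcal X}\mathcal M_{\le\mathbf r}$ if and only if $b$ lies in the closure of $g(\mathbb R^n)$.*

*Proof.* We may assume that $1,g_1,\dots,g_p$ are linearly independent. Otherwise, apply the lemma to $(z,y)\mapsto(g(z)+(y_1^2,\dots,y_p^2),\,y)$ and restrict to the targets $(b,0)$.

*The lifting.* Let $N=n+1$ and $\hat z=(1,z)$, with indices starting at $0$. Write $g(z)=\lambda(\hat z\hat z^{\mathsf T})$ with $\lambda$ linear, and put

$$\ell(\mathbf M):=(\mathbf M-\mathbf M^{\mathsf T},\,M_{00},\,\lambda(\mathbf M)),\qquad\mathbf M\in\mathbb R^{N\times N}.$$

By linear independence, $\mathbf M\mapsto(M_{00},\lambda(\mathbf M))$ is surjective on symmetric matrices. So there is an affine map $b\mapsto\mathbf M_b$, necessarily injective, with $\ell(\mathbf M_b)=(0,1,b)$.

*The instance.* Let $\nu=3N$, and let $\pi(\mathbf Z)$ be the upper right $N\times N$ block of $\mathbf Z\in\mathbb R^{\nu\times\nu}$. The subspace $\mathbb B:=\ker(\ell\circ\pi)$ contains $\mathbf I$ and the matrices

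$$\mathbf F(\mathbf M):=\begin{bmatrix}0&\mathbf M&0\\0&0&0\\0&0&0\end{bmatrix},\qquad\mathbf J:=\begin{bmatrix}0&0&0\\0&0&\mathbf I\\0&0&0\end{bmatrix}.$$

The product $\mathbf F(\mathbf M)\mathbf J$ has $\mathbf M$ in its upper right block and zeros elsewhere. Choose a basis $\mathbf E_1=\mathbf I,\mathbf E_2,\dots,\mathbf E_\kappa$ of $\mathbb B$. After adding multiples of $\mathbf I$ to $\mathbf E_2,\dots,\mathbf E_\kappa$, all $\mathbf E_k$ are invertible.

Give size $\nu$ to one mode in $\alpha_1\cap\alpha_2$ and to one mode in $\alpha_2\setminus\alpha_1$. Give size $\kappa+1$ to one mode in $\alpha_1\setminus\alpha_2$ and to one mode outside $\alpha_1\cup\alpha_2$. All other modes have size $1$. A tensor is then a block matrix $(\mathbf Y_{kl})_{k,l=0}^\kappa$ with $\nu\times\nu$ blocks. Its $\alpha_1$-rank is the rank of this block matrix, and its $\alpha_2$-rank is the dimension of the linear span of the blocks.

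Take $r_1=\nu\kappa+1$ and $r_2=\kappa$, and make the remaining bounds so large that they are vacuous. Let

$$\mathcal X=\operatorname{diag}(0,\mathbf E_1,\dots,\mathbf E_\kappa),$$

and let $\mathcal V(b)$ have the blocks $\mathbf V_{01}=\mathbf F(\mathbf M_b)$ and $\mathbf V_{10}=\mathbf J$, with all other blocks zero.

*Proof of (i).* For $\mathbf M\in\mathbb R^{N\times N}$, let $\mathcal Y_{\mathbf M}(t)$ be $\mathcal X+t\mathcal V(b)$ with its $(0,0)$ block replaced by $t^2\mathbf F(\mathbf M_b-\mathbf M)\mathbf J$. This curve has velocity $\mathcal V(b)$ at $t=0$. The Schur complement of its trailing $\kappa\times\kappa$ blocks is $-t^2\mathbf F(\mathbf M)\mathbf J$, so it satisfies the first constraint if $\operatorname{rank}\mathbf M\le1$. If $\ell(\mathbf M)=\ell(\mathbf M_b)$, then all its blocks lie in $\mathbb B$, so it satisfies the second constraint. The choices $\mathbf M=0$ and $\mathbf M=\mathbf M_b$ prove (i).

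*Proof of (ii).* Let $\mathcal Y\in\mathcal M_{\le\mathbf r}$ satisfy $\|\mathcal Y-\mathcal X-t\mathcal V(b)\|\le t\varepsilon$. Implied constants depend only on the instance and $b$. For small $\delta$, the blocks $\mathbf Y_{kk}=\mathbf E_k+O(t\varepsilon)$, $k\in[\kappa]$, are uniformly linearly independent. By the second constraint they span all blocks. Hence $\mathbf Y_{00}=\sum_kc_k\mathbf Y_{kk}$ with $c_k=O(\|\mathbf Y_{00}\|)=O(t\varepsilon)$, and

$$\ell(\pi(\mathbf Y_{00}))=\sum_kc_k\,\ell(\pi(\mathbf Y_{kk}-\mathbf E_k))=O(t^2\varepsilon^2).$$

The trailing blocks form the invertible matrix $\operatorname{diag}(\mathbf E_1,\dots,\mathbf E_\kappa)+O(t\varepsilon)$. Its Schur complement is

$$\mathbf Z=\mathbf Y_{00}-t^2\mathbf F(\mathbf M_b)\mathbf J+O(t^2\varepsilon),$$

which has rank at most one by the first constraint. Thus $\mathbf M:=-\pi(\mathbf Z)/t^2$ satisfies

$$\operatorname{rank}\mathbf M\le1,\qquad\ell(\mathbf M)=(0,1,b)+O(\varepsilon),\qquad\|\mathbf M\|=O(1+\varepsilon/t).$$

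The symmetric part of $\mathbf M$ is within $O(\varepsilon)$ of $\mathbf M$. It has a symmetric best approximation $\mathbf M'$ of rank at most one, and comparison with $\mathbf M$ gives $\mathbf M'=\mathbf M+O(\varepsilon)$. Since $M'_{00}=1+O(\varepsilon)$, we can write $\mathbf M'=M'_{00}\,\hat z\hat z^{\mathsf T}$. Then $g(z)=\lambda(\mathbf M')/M'_{00}=b+O(\varepsilon)$ and $\|z\|^2=O(1+\varepsilon/t)$.

*Proof of (iii).* If $b=g(z)$, then the curve $\mathcal Y_{\mathbf M}(t)$ with $\mathbf M=\hat z\hat z^{\mathsf T}$ is feasible, so $\mathcal V(b)$ is tangent. This extends to the closure of $g(\mathbb R^n)$ because tangent cones are closed. Conversely, if $\mathcal V(b)$ is tangent, then (ii) applies with arbitrarily small $\varepsilon$. ∎

### 5.2 Universality and a characterization of cross-free formats

Tangent cones of general real algebraic sets can be prescribed quite freely [FFW00]. Two rank constraints already suffice for similar behavior.

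**Theorem 3.** *Suppose that the format contains a crossing pair.*

(i) *For every closed semialgebraic set $S\subseteq\mathbb R^p$, there are an instance and an injective affine map $\mathcal V:\mathbb R^p\to\mathbb E$ such that every $\mathcal V(x)$ is tangent to each individual constraint, while*

$$\{x\in\mathbb R^p:\mathcal V(x)\in\mathrm T_{\mathcal X}\mathcal M_{\le\mathbf r}\}=S.$$

(ii) *Given $\mathbf r$ and rational tensors $\mathcal X\in\mathcal M_{\le\mathbf r}$ and $\mathcal V$, it is NP-hard to decide whether $\mathcal V\in\mathrm T_{\mathcal X}\mathcal M_{\le\mathbf r}$.*

(iii) *For every $\gamma>0$, there are an instance and $\mathcal V\in\mathrm T_{\mathcal X}\mathcal M_{\le\mathbf r}$ such that $t^{-1-\gamma}\operatorname{dist}(\mathcal X+t\mathcal V,\mathcal M_{\le\mathbf r})\to\infty$ as $t\downarrow0$.*

*Proof.* (i) By the finiteness theorem [BCR98, Theorem 2.7.2], a closed semialgebraic set can be written as $S=\bigcup_i\bigcap_k\{f_{ik}\ge0\}$ with finitely many polynomials $f_{ik}$. So $x\in S$ if and only if the system

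$$u_{ik}^2-v_{ik}^2=f_{ik}(x),\qquad u_{ik}v_{ik}=0,\qquad\prod_i\sum_kv_{ik}^2=0$$

has a real solution $(u,v)$. Consider the monomials in $x$, and the monomials in $v$, of degree between two and the degree of the system. For each, introduce a variable $w$ and an equation $w=w'w''$, where $w'$ and $w''$ represent monomials of lower degree. Substitute these variables into the $f_{ik}$ and into the last equation. All equations now have degree at most two.

Let $z$ collect all variables, and let $g(z)$ consist of $x$ followed by the residuals of all equations. Suppose that $g$ is bounded along a sequence. Then $x$ is bounded, and by induction on the degree so are the variables representing monomials in $x$. Next, $u_{ik}$ and $v_{ik}$ are bounded, because $(u^2+v^2)^2=(u^2-v^2)^2+4(uv)^2$. By another induction, the remaining variables are bounded.

Hence $g$ has a closed image, and this image contains $(x,0)$ exactly when $x\in S$. Lemma 3, restricted to the targets $(x,0)$, gives the claim.

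(ii) It is NP-complete to decide whether given integers $a_1,\dots,a_n$ admit signs $z_k=\pm1$ with $\sum_ka_kz_k=0$; this is the partition problem [Kar72]. Apply Lemma 3 to

$$g(z)=\Big(z_1^2,\dots,z_n^2,\sum_ka_kz_k\Big),\qquad b=(1,\dots,1,0).$$

The image of $g$ is closed, so $\mathcal V(b)$ is tangent exactly when the signs exist. The construction uses only rational linear algebra in dimensions polynomial in $n$.

(iii) Choose an integer $s\ge2$ with $2s\gamma\ge1$, and let

$$g(z)=(z_1,\ z_1z_2,\ z_3-z_2z_2,\ \dots,\ z_{s+1}-z_sz_2),\qquad b=(0,1,0,\dots,0).$$

Taking $z_1=\eta$ and $z_k=\eta^{1-k}$ for $k\ge2$, with $\eta\to0$, shows that $b$ lies in the closure of the image. So $\mathcal V=\mathcal V(b)$ is tangent.

If $\|g(z)-b\|\le\eta\le1/2$, then $|z_2|\ge1/(2\eta)\ge1$. For $\eta\le1/4$, induction gives $|z_{k+1}|\ge|z_k||z_2|/2$ for $2\le k\le s$, and hence $|z_{s+1}|\ge(4\eta)^{-s}$.

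Suppose that the distance were at most $Ct^{1+\gamma}$ along a sequence $t\downarrow0$. Lemma 3(ii) with $\varepsilon=Ct^\gamma$ would give

$$(4cCt^\gamma)^{-2s}\le c\,(1+Ct^{\gamma-1}).$$

The left side is at least a positive multiple of $1/t$, and the right side is $o(1/t)$. This is a contradiction. ∎

**Corollary 2.** *For a format $\alpha_1,\dots,\alpha_m$, the following are equivalent.*

(a) *The format is cross-free.*

(b) *For every instance, there is a local $C^2$ diffeomorphism $\Phi$ of $\mathbb E$ with $\Phi(0)=\mathcal X$ that maps $\mathrm T_{\mathcal X}\mathcal M_{\le\mathbf r}$ near $0$ onto $\mathcal M_{\le\mathbf r}$ near $\mathcal X$.*

(c) *The intersection rule holds for every instance.*

(d) *The tangent cone is a real algebraic set for every instance.*

*Proof.* By Corollary 1, (a) implies the other three statements. Suppose that (a) fails. Theorem 3(i) with $S=[0,\infty)\subset\mathbb R$ contradicts (c) and (d). If (b) held, then $\mathrm D\Phi(0)$ would map the tangent cone onto itself. For every tangent $\mathcal V$, the curve $\Phi(t\,\mathrm D\Phi(0)^{-1}\mathcal V)=\mathcal X+t\mathcal V+O(t^2)$ would then be feasible for small $t>0$. This contradicts Theorem 3(iii). ∎

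## 6 Conclusion and perspectives

For Tucker tensors, and for every cross-free format, the tangent cone is the variety itself in different coordinates. The coordinates are explicit, do not depend on the rank bounds, and are valid on the largest possible ball. No other family of unfoldings has such local models for all sizes and ranks.

Two questions remain open. The counterexamples in section 5 use special points and rank bounds, and we do not know which crossing instances retain the intersection rule. We have also not studied whether the invertible retraction $\Phi$ has numerical advantages over truncated higher-order singular value decompositions.

## A Proof of Proposition 1

Let $\rho=\|\mathcal Y-\mathcal X\|<\sigma$. Every pivot of $\mathcal Y$ has smallest singular value at least $\sigma-\rho$, so $\mathcal Y\in\Omega$.

Now let $\rho\le\sigma/(5\sqrt m)$. Consider the chain $\mathcal Z^{(0)},\dots,\mathcal Z^{(m)}$ from the proof of Theorem 1, with $\mathcal Z^{(0)}=\mathcal Y$ for $\Theta$ and with $\mathcal Z^{(m)}=\mathcal Y$ for $\Theta^{-1}$. All its members have the pivots of $\mathcal Y$, and $\sigma-\rho\ge4\sigma/5$. Put $\rho_j=\|\mathcal Z^{(j)}-\mathcal X\|$. We have $\hat{\mathsf B}_j\mathcal Z^{(j-1)}=\hat{\mathsf B}_j\mathcal Z^{(j)}$ and $\hat{\mathsf B}_j\mathcal X=\hat{\mathsf C}_j\mathcal X=0$. So (3.2), (3.5) and the Cauchy–Schwarz inequality give

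$$\|\mathcal Z^{(j)}-\mathcal Z^{(j-1)}\|\le\frac{5}{4\sigma}\|\mathcal S^{(j)}\|\min\{\rho_{j-1},\rho_j\},\qquad\sum_{l\le\min\{j+1,m\}}\|\mathcal S^{(l)}\|\le\sqrt m\,\rho_j.$$

In the case of $\Theta$, suppose that $\rho_0,\dots,\rho_j\le2\rho$ with $j<m$. Summing these bounds yields

$$\|\mathcal Z^{(j+1)}-\mathcal Y\|\le\frac5{4\sigma}\cdot2\sqrt m\,\rho\cdot2\rho=\frac{5\sqrt m}\sigma\rho^2\le\rho.$$

Thus $\rho_{j+1}\le2\rho$, and induction proves the claim.

In the case of $\Theta^{-1}$, we have $\sum_l\|\mathcal S^{(l)}\|\le\sqrt m\,\rho$. If $\rho_j,\dots,\rho_m\le2\rho$ with $j\ge1$, the same bound therefore holds for $\|\mathcal Z^{(j-1)}-\mathcal Y\|$. Downward induction completes the proof. ∎

## B Proof of Lemma 2

We first show, by induction on $m$, that under (2.3) any two points $\mathcal Y_0,\mathcal Y_1\in\mathcal M_{\le\mathbf r}$ are joined by a polynomial curve in $\mathcal M_{\le\mathbf r}$. For $m=0$, take a line.

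For $m\ge1$ and $a=0,1$, let $\mathbf F_a$ be an orthonormal basis of $\operatorname{span}(\mathcal Y_a)_{[1]}$, padded with zeros to $r_1$ columns. Applying $\mathbf F_a^{\mathsf T}$ to the modes $\alpha_1$ of $\mathcal Y_a$ merges them into one mode of size $r_1$. Every other $\alpha_i$ contains $\alpha_1$ or is disjoint from it, so applying a matrix to these modes increases none of the ranks. By induction, the two merged tensors are joined by a polynomial curve that satisfies the other $m-1$ constraints. Applying $(1-t)\mathbf F_0+t\mathbf F_1$ to its merged mode gives the required curve.

Now let $\mathcal M'$ be defined by all constraints except the $j$-th. By irredundancy, $\mathcal M'$ contains a tensor whose $j$-th rank exceeds $r_j$. Join $\mathcal X$ to it by a polynomial curve in $\mathcal M'$. Some minor of order $r_j+1$ of the $j$-th unfolding is a nonzero polynomial along this curve. Hence there are $\mathcal Y_k\to\mathcal X$ in $\mathcal M'$ with $\operatorname{rank}(\mathcal Y_k)_{[j]}>r_j$.

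Let $U^{(k)}$ and $W^{(k)}$ be the column and row spaces of $(\mathcal Y_k)_{[j]}$. For $i\ne j$, one of $\alpha_i,\alpha_i^c$ is contained in $\alpha_j$ or in $\alpha_j^c$. So (2.2) gives $\operatorname{ten}_j(U^{(k)}\otimes W^{(k)})\subseteq\mathcal M'$.

Along a subsequence, $U^{(k)}$ and $W^{(k)}$ have constant dimension and converge to subspaces $\hat U$ and $\hat W$ of dimension greater than $r_j$. These contain the column and row spaces of $\mathcal X_{[j]}$. Since $\mathcal M'$ is closed, it contains $\operatorname{ten}_j(\hat U\otimes\hat W)$. ∎
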